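# Sharp Output Alphabet Sizes for Approximating the Mutual Informations in Shannon's Two-Way Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon's bounds for a finite memoryless two-way channel (TWC) depend only on the functions $P\mapsto\mathcal I(P,W)$ of its one-way component channels. So do the common-maximizer and invariance conditions under which the bounds coincide. We determine how many output letters are needed to reproduce such a function within $\varepsilon$ for all $P$. For a fixed number $q\ge2$ of inputs, the worst-case answer is $\Theta(\log^{2q-2}(1/\varepsilon))$. For $q=2$ it is $(1+o(1))\ln^2(1/\varepsilon)/(2\pi^2)$. Both laws remain valid if the original channel must be less noisy than its replacement, whereas a degraded replacement is known to need $\Omega(\varepsilon^{-(q-1)/2})$ letters. Alternatively, the optimal order can be reached while preserving the two tightness conditions exactly. Within the class of binary-input TWCs that satisfy these conditions, the worst-case number of outputs needed to reproduce the capacity region within $\varepsilon$ is $\Theta(\log^2(1/\varepsilon))$.

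## I. Introduction

Shannon [1] bounded the capacity region of a TWC from inside and outside by two conditional mutual informations. Weng, Song, Alajaji, and Linder [2], [3] regard each direction of a TWC as a family of one-way channels indexed by the receiver's own input. They show that the bounds agree if one family has a common capacity-achieving input and all members of the other have the same *information function* $P\mapsto\mathcal I(P,W)$. An approximate form of this invariance yields approximate capacity results [4].

In [2], equality of information functions appears next to a simpler requirement, equality of transition matrices up to a permutation of columns. This suggests asking how much of the matrix the function actually retains. In exact terms it retains essentially everything (Remark 1), so in general no output can be saved. We ask the quantitative question: *how many output letters are needed to reproduce an information function to accuracy $\varepsilon$?*

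Earlier work on reducing output alphabets mainly uses degrading or upgrading at one input distribution [5]–[9]. With $q$ inputs and $m$ outputs, the worst-case degrading loss is of order $m^{-2/(q-1)}$, by the converse of Tal [6] and the algorithm of Kartowsky and Tal [7]. Upgrading obeys the same power law [7], [8], and the constant for degrading symmetric binary-input channels was recently improved in [9]. Comparisons of information functions up to an additive error are studied in [10]. We know of no published determination of the alphabet size that such a comparison requires.

We show that the optimal error, taken over all input distributions at once, is $\exp(-\Theta(m^{1/(2q-2)}))$ for fixed $q$. For binary inputs it is $e^{-\pi\sqrt{2m}}$ up to a factor polynomial in $m$. The replacement can be kept below the original in the less noisy order. It is a smaller model of the channel, and in general it cannot be obtained by quantizing the original output.

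Several of our tools have precedents. Ma, Wu, and Yang [11] approximate Gaussian mixtures by local moment matching and prove converses through the rank of moment matrices. We use both ideas, together with an inversion formula that recovers the Hellinger transform [12] of a channel from its information function. The binary case uses rational Gauss quadrature [13] and multipoint Padé approximation [14], with nodes clustered in the manner of Newman [15]. Stahl's rate $e^{-2\pi\sqrt{\alpha n}}$ for rational approximation of $x^\alpha$ [16] suggests our constant, with $\alpha=1$ and $n=m/2$ at each endpoint. It does not imply our result, which is a worst case over all channels and admits only channels as approximants.

Section II fixes notation and recalls earlier results. Section III determines the alphabet sizes. Section IV applies them to TWCs and compares them with degrading, and Section V concludes.

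## II. Preliminaries

Alphabets are finite and logarithms are natural. We write $\ell(u)=u\log u$ and $L=\log(1/\varepsilon)$, and $h$ denotes the binary entropy. The letters $c,C$ denote positive constants that depend only on the input alphabet sizes and may change from line to line.

A channel $W$ with $q\ge2$ inputs is a list of columns $w\in\mathbb R_+^q$ whose sum is the all-ones vector. Its information function is
$$\mathcal I(P,W)=\sum_w\varphi_P(w),\qquad \varphi_P(w)=\sum_xP_x\ell(w_x)-\ell(\langle P,w\rangle).\tag{1}$$
The function $\varphi_P$ is homogeneous of degree one. Hence $\mathcal I(\cdot,W)$ is unchanged when zero columns are deleted or proportional columns are added together. For positive $P$ and $\sum_xv_x=0$, its second derivative in direction $v$ is $-J_W(P,v)$, where
$$J_W(P,v)=\sum_w\frac{\langle v,w\rangle^2}{\langle P,w\rangle}.$$

The channel $W$ is *less noisy* than $W'$ if $I(U;Y)\ge I(U;Y')$ for every Markov chain $U-X-(Y,Y')$ [17]. This holds in particular when $W'$ is degraded from $W$.

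**Definition 1.** Put $d(W,W')=\max_P|\mathcal I(P,W)-\mathcal I(P,W')|$ and
$$E_q(m)=\sup_W\ \inf_{W'}\ d(W,W'),$$
where both channels have $q$ inputs and $W'$ has at most $m$ outputs. Define $E_q^{\downarrow}(m)$ in the same way, with the added requirement that $W$ be less noisy than $W'$. Clearly $E_q\le E_q^\downarrow$.

A TWC $T=P_{Y_1,Y_2|X_1,X_2}$ has a forward family $W_{x_2}=P_{Y_2|X_1,X_2=x_2}$ and a backward family $V_{x_1}=P_{Y_1|X_1=x_1,X_2}$. Each input distribution defines the rectangle
$$0\le R_1\le I(X_1;Y_2|X_2),\qquad 0\le R_2\le I(X_2;Y_1|X_1).$$
The closed convex hull of these rectangles is $\mathcal C_I$ if the inputs are independent and $\mathcal C_O$ if they are arbitrary. The capacity region satisfies $\mathcal C_I\subseteq\mathcal C\subseteq\mathcal C_O$ [1]. Regions are compared in the Hausdorff distance of the maximum norm.

A family *has a common maximizer* if one distribution maximizes the information function of every member; uniqueness is not required. It is *invariant* if all members have the same information function.

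**Proposition 1** ([2, Theorem 1]). *If the forward family has a common maximizer $P^*$ and the backward family is invariant, then $\mathcal C=\mathcal C_I=\mathcal C_O$, and the inputs $P^*P_{X_2}$ generate this region. The same holds with the users exchanged.*

**Proposition 2** (van Dijk [18]). *$W$ is less noisy than $W'$ if and only if $\mathcal I(\cdot,W)-\mathcal I(\cdot,W')$ is concave, that is, $J_{W'}\le J_W$.*

## III. The Number of Outputs Needed for a Given Accuracy

We first give an upper bound for every $q$, then a matching converse, and finally the exact exponent for $q=2$.

**Theorem 1.** *Let $W$ have $q$ inputs and let $0<\varepsilon<1/2$. For each of the following properties separately, there is a channel $W'$ with that property, with at most $CL^{2q-2}$ outputs, and with $d(W,W')\le\varepsilon$:*

*(a) a prescribed maximizer $P^*$ of $\mathcal I(\cdot,W)$ also maximizes $\mathcal I(\cdot,W')$;*

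*(b) $W$ is less noisy than $W'$.*

*Proof.* Fix an integer $K\ge2$. Write each nonzero column as $w=\lambda_wt$ with $\max_xt_x=1$, so that $\sum_w\lambda_w\le q$.

Sort the vectors $t$ into cells. A cell specifies the first index at which $t_x=1$. For every other index, it specifies which of the intervals
$$[0,2^{-K}],\qquad (2^{-j-1},2^{-j}]\quad(0\le j<K)$$
contains $t_x$. Coordinates in the first interval are called *small*. There are at most $q(K+1)^{q-1}$ cells.

On each cell, polynomials of degree at most $K+1$ form a space of dimension at most $\binom{K+q}{q-1}$. By Carathéodory's theorem for cones, we can replace the weights $\lambda_w$ in the cell by nonnegative weights that preserve $\sum\lambda_wf(t)$ for all these polynomials and for $q$ further prescribed functions $f$. At most $\binom{K+q}{q-1}+q$ of the new weights are nonzero. The row sums and the total weight are preserved. We thus obtain a channel $W^\circ$ with at most $CK^{2q-2}$ outputs.

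Fix a cell and a distribution $P$. Let $\bar t$ be $t$ with its small coordinates set to zero. Let the vector $t^0$ equal $1$ at the distinguished index, $0$ at the small coordinates, and the midpoint of the specified interval elsewhere. Then $|\bar t_x-t^0_x|\le t^0_x/3$. With $a=\langle P,t^0\rangle\le1$, we therefore have
$$\langle P,\bar t\rangle=a(1+z),\qquad |z|\le1/3,\tag{2}$$
where $z$ is affine in $t$. (If $a=0$, take $z=0$.)

Now $\ell(\langle P,\bar t\rangle)=\ell(a)(1+z)+a\,\ell(1+z)$, and $\ell(1+z)$ is within $2^{-K}$ of its Taylor polynomial of degree $K+1$. Also,
$$|\ell(\langle P,t\rangle)-\ell(\langle P,\bar t\rangle)|\le-\ell(2^{-K})\le K2^{-K}.$$
Apply these estimates to $P$ and to the point masses. They show that $\varphi_P$ is within $2(K+1)2^{-K}$ of a polynomial of degree at most $K+1$ on the cell. By (1),
$$d(W,W^\circ)\le4q(K+1)2^{-K}.\tag{3}$$

For (a), let the further functions be $t_x\log(t_x/\langle P^*,t\rangle)$, one for each $x$. They are finite on the columns of $W$, because the Kuhn–Tucker conditions bound every divergence $D(W(\cdot|x)\|P^*W)$. These divergences are then the same for $W^\circ$ as for $W$. Hence $P^*$ satisfies the Kuhn–Tucker conditions for $W'=W^\circ$.

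For (b), take $K$ so large that $\gamma=q2^{1-K}\le1/2$. Let $\widetilde W$ be the degraded channel that, with probability $\gamma$, replaces the output of $W$ by an independent sample from the average row of $W$. Revealing whether the replacement occurred adds at most $h(\gamma)$ to the mutual information, so
$$d(W,\widetilde W)\le\gamma\log q+h(\gamma).$$
Every normalized column of $\widetilde W$ has all coordinates at least $\gamma/q>2^{-K}$. Thus none is small.

Construct $W^\circ$ from $\widetilde W$. By (2), for positive $P$,
$$\frac{\langle v,t\rangle^2}{\langle P,t\rangle}=\frac{\langle v,t\rangle^2}{a}\sum_{j<K}(-z)^j+(-z)^K\frac{\langle v,t\rangle^2}{\langle P,t\rangle}.$$
The first term is a polynomial of degree at most $K+1$. Consequently,
$$|J_{W^\circ}-J_{\widetilde W}|\le3^{-K}(J_{W^\circ}+J_{\widetilde W}).$$
Put $\eta=(1-3^{-K})/(1+3^{-K})$, and let $W'$ be $W^\circ$ followed by an erasure of probability $1-\eta$. Then $J_{W'}=\eta J_{W^\circ}\le J_{\widetilde W}\le J_W$, so Proposition 2 gives (b). Moreover, $d(W^\circ,W')\le(1-\eta)\log q$.

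In both cases $d(W,W')\le CK2^{-K}$, and a choice $K\le CL$ makes this at most $\varepsilon$. ∎

The converse must exclude all channels with few outputs, including those whose columns are unrelated to the columns of $W$. Put $b=q-1$. For $s\in\mathbb R^b$, define
$$v(s)=e^{-(s_1+\dots+s_b)/q}\,(e^{s_1},\dots,e^{s_b},1).$$
The logarithms of the entries sum to zero, and so
$$e^{\|s\|_\infty/q}\le\max_xv_x(s)\le e^{2\|s\|_\infty}.\tag{4}$$
Every strictly positive column has a unique form $\omega\,v(s)$. Let $\sigma_W=\sum\omega\,\delta_s$, where the sum runs over these columns only. The Fourier transform of $\sigma_W$ is the Hellinger transform of $W$ at complex exponents.

**Lemma 1.** *There is $\theta>0$, depending only on $q$, such that for all $W,W'$ and $\xi\in\mathbb R^b$,*
$$\Big|\int e^{i\langle\xi,s\rangle}\,d(\sigma_W-\sigma_{W'})(s)\Big|\le Ce^{C|\xi|}\,d(W,W')^\theta.$$

*Proof.* For $z\in\mathbb R_+^q$, write $z_S=\sum_{x\in S}z_x$ and
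$$\kappa(z)=\int_0^\infty\prod_{x=1}^q(1-e^{-uz_x})\,\frac{du}{u^2}=\sum_{S\subseteq\{1,\dots,q\}}(-1)^{|S|}\ell(z_S).\tag{5}$$
To obtain the second form, expand the product, integrate by parts, and use Frullani's integral together with $\sum_S(-1)^{|S|}z_S=0$. The function $\kappa$ is nonnegative and homogeneous of degree one. It vanishes if any coordinate is zero.

For $0<\operatorname{Re}\alpha<1$, we have $\int_{\mathbb R}(1-e^{-ue^s})e^{-\alpha s}ds=u^\alpha\Gamma(1-\alpha)/\alpha$. If $\sum_{x=1}^q\alpha_x=1$ and every $\operatorname{Re}\alpha_x>0$, Fubini's theorem therefore gives
$$\int_{\mathbb R^b}\kappa(e^{s_1},\dots,e^{s_b},1)\,e^{-\sum_{x\le b}\alpha_xs_x}\,ds=\prod_{x=1}^q\frac{\Gamma(1-\alpha_x)}{\alpha_x}.\tag{6}$$
Let $\Phi(s)=\kappa(v(s))$. Take $\alpha_x=1/q+i\xi_x$ for $x\le b$ in (6). Stirling's formula and the absence of zeros of $\Gamma$ show that $|\widehat\Phi(\xi)|\ge ce^{-C|\xi|}$. Taking instead $\alpha_x=1/q\pm a$ for $x\le b$, with $a=1/(2q^2)$, shows that $\int\Phi(s)e^{a\|s\|_\infty}ds<\infty$.

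For $r\in\mathbb R^b$, put $p=v(r)$ and
$$F_W(r)=\sum_w\kappa(p_1w_1,\dots,p_qw_q)=\int\Phi(r+s)\,d\sigma_W(s).$$
By (4), $\int e^{\|s\|_\infty/q}d\sigma_W\le\sum_w\max_xw_x\le q$. Hence $\int F_W(r)e^{a\|r\|_\infty}dr\le C$ for every channel.

For nonempty $S$, let $P^S$ be the normalized restriction of $p$ to $S$. Formula (1) gives
$$\sum_w\ell\Big(\sum_{x\in S}p_xw_x\Big)=\ell(p_S)+\sum_{x\in S}p_x\sum_w\ell(w_x)-p_S\,\mathcal I(P^S,W).$$
The first term does not depend on $W$. The second is additive in $S$ and cancels in the alternating sum (5). Writing $d=d(W,W')$, we obtain $|F_W(r)-F_{W'}(r)|\le Cd\,e^{2\|r\|_\infty}$.

Splitting the integral at $\|r\|_\infty=R$ now yields
$$\|F_W-F_{W'}\|_1\le C(d\,e^{3R}+e^{-aR})\qquad(R\ge0).$$
Optimizing over $R$ gives the bound $Cd^\theta$ with $\theta=a/(3+a)$. Finally,
$$\int F_W(r)e^{-i\langle\xi,r\rangle}dr=\widehat\Phi(\xi)\int e^{i\langle\xi,s\rangle}d\sigma_W(s),$$
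and division by $\widehat\Phi(\xi)$ proves the lemma. ∎

**Theorem 2.** *For every fixed $q\ge2$ and all $m\ge1$,*
$$\exp\big(-Cm^{1/(2q-2)}\big)\le E_q(m)\le E_q^\downarrow(m)\le C\exp\big(-cm^{1/(2q-2)}\big).$$

*Proof.* The upper bound follows from Theorem 1(b). For the lower bound, fix $A\ge1$ so large that $\sum_{j\in\mathbb Z^{2b}\setminus\{0\}}e^{-A^2|j|^2/8}\le1/4$. Consider the $N=n^{2b}$ functions
$$\psi_{y,\xi}(s)=(2/\pi)^{b/4}e^{-|s-y|^2+i\langle\xi,s\rangle},\qquad y,\xi\in\{A,2A,\dots,nA\}^b.$$
For a measure $\sigma$, let $G(\sigma)$ be their Gram matrix in $L^2(\sigma)$.

Under Lebesgue measure, the entries have modulus $e^{-|y-y'|^2/2-|\xi-\xi'|^2/8}$. Diagonal dominance shows that all eigenvalues are at least $3/4$. Restricting the measure to $[-R,R]^b$, with $R=2An$, changes each entry by at most $Ce^{-n^2}$. For large $n$, a sufficiently fine Riemann sum therefore gives a finitely supported measure $\rho$ on this cube, of mass $(2R)^b$, such that all eigenvalues of $G(\rho)$ are at least $1/2$.

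Put $\lambda=(2R)^{-b}e^{-2R}$. Give $W$ the column $\lambda\rho(\{s\})v(s)$ for each atom $s$ of $\rho$. By (4), the row sums are at most one. Complete the rows with columns that have a single nonzero entry. Then $\sigma_W=\lambda\rho$.

If $W'$ has fewer than $N$ outputs, $G(\sigma_{W'})$ is singular. Thus $G(\sigma_W)-G(\sigma_{W'})$ has norm at least $\lambda/2$, and one of its entries has modulus at least $\lambda/(2N)\ge e^{-Cn}$.

On the other hand, Fourier inversion gives
$$\psi_{y,\xi}(s)\overline{\psi_{y',\xi'}(s)}=\int g(\zeta)e^{i\langle\zeta,s\rangle}d\zeta,\qquad |g(\zeta)|\le Ce^{-|\zeta-\xi+\xi'|^2/8}.$$
Since $|\xi-\xi'|\le Cn$, Lemma 1 bounds every entry of the difference by $e^{Cn}d(W,W')^\theta$. Hence $d(W,W')\ge e^{-Cn}$. Take $n=\lfloor m^{1/(2b)}\rfloor+1$. Small $m$ are covered by the monotonicity of $E_q$. ∎

In the next theorem, a *mixture* of channels selects a component at random and reveals its index to the receiver. Its information function is the corresponding average. BSC stands for binary symmetric channel.

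**Theorem 3.** *As $m\to\infty$, both $\log E_2(m)$ and $\log E_2^\downarrow(m)$ equal*
$$-\pi\sqrt{2m}+O(\log m).$$
*The lower bound holds already when $W$ is restricted to finite mixtures of BSCs.*

*Proof.* Write $P=(p,1-p)$ and $r=\log\frac p{1-p}$. Write each column as $\lambda(t,1-t)$, and put $\mu_W=\sum\lambda\delta_t$. Channels correspond to finitely supported measures on $[0,1]$ with $\int t\,d\mu=\int(1-t)\,d\mu=1$. With $u_p(t)=pt+(1-p)(1-t)$, we have
$$J_W(p):=-\frac{d^2}{dp^2}\mathcal I(P,W)=\int\frac{(2t-1)^2}{u_p(t)}\,d\mu_W.$$
The identity $u_pu_{1-p}=p(1-p)(2t-1)^2+t(1-t)$ gives
$$H_W(p):=\int\frac{t(1-t)}{u_p(t)}\,d\mu_W=1-p(1-p)J_W(p).\tag{7}$$

*Step 1: nodes.* For a large integer $k$, put $\Lambda=\pi\sqrt{2k}$. The density $\rho(r)=(\Lambda-|r|)_+/(2\pi^2)$ has mass $k$. Define $r_1<\dots<r_k$ by $\int_{-\infty}^{r_j}\rho=j-\frac12$, and let $p_j$ be the corresponding values of $p$. The $r_j$ are symmetric about zero and more than $1/\Lambda$ apart.

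For $a\in\{2,4\}$, let $g_a(x)=\log|\coth(x/a)|$, whose integral over $\mathbb R$ is $a\pi^2/4$. Its truncation $\bar g_a=\min\{g_a,g_a(1/\Lambda)\}$ has total variation $O(\log\Lambda)$, and $\int(g_a-\bar g_a)=O(1/\Lambda)$.

The counting function of the nodes is within $1/2$ of the distribution function of $\rho$. Integration by parts therefore shows that $\sum_j\bar g_a(r-r_j)$ is within $O(\log\Lambda)$ of $(\bar g_a*\rho)(r)$. Since $\rho$ is $1$-Lipschitz and at most $\Lambda$, we get, uniformly in $r$,
$$\sum_j\bar g_a(r-r_j)=\frac a8(\Lambda-|r|)_++O(\log\Lambda).\tag{8}$$

*Step 2: upper bound.* Let $k=m-1$. We may assume that $\mu_W$ has more than $m$ atoms. Put $\Pi(t)=\prod_ju_{p_j}(t)^2$, and take the $m$-point Gauss quadrature for $d\mu_W/\Pi$. Its nodes lie in $(0,1)$ and its weights are positive. It is exact for polynomials of degree at most $2m-1=2k+1$, and it does not overestimate the integral of a function whose $2m$-th derivative is nonnegative on $[0,1]$ [13].

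Multiply the weights by $\Pi$ to obtain a measure $\mu'$. Then $\mu'$ and $\mu_W$ give the same integrals to
$$t,\qquad 1-t,\qquad (2t-1)^2/u_{p_j},\qquad (2t-1)^3/u_{p_j}^2.$$
Thus $\mu'$ defines a channel $W'$ with $m$ outputs, and $J_W-J_{W'}$ vanishes to second order at each $p_j$.

For $p\ne1/2$, the function $(2t-1)^2\Pi/u_p$ is a polynomial of degree at most $2k+1$ plus $\beta/u_p$. Here $\beta\ge0$, since $\beta$ is the value of a square at the real zero of $u_p$. The even derivatives of $1/u_p$ are nonnegative on $[0,1]$. Hence $J_{W'}\le J_W$, also at $p=1/2$ by continuity, and $W$ is less noisy than $W'$.

Next, write $J_W=(1+e^r)f_W(r)$, where
$$f_W(r)=\int\frac{(2t-1)^2}{te^r+1-t}\,d\mu_W.$$
For $|\operatorname{Im}r|<\pi$, both $f_W$ and $f_{W'}$ are nonzero and have arguments between $0$ and $-\operatorname{Im}r$. So $Q=f_{W'}/f_W$ avoids $(-\infty,0]$. The function $\chi=(1-\sqrt Q)/(1+\sqrt Q)$ is therefore analytic and bounded by one in this strip, and it vanishes to second order at each $r_j$.

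The map $r\mapsto\tanh((r-r_j)/4)$ sends the strip conformally onto the unit disc. For real $r$ we have $0<Q\le1$, so the Schwarz lemma and (8) give
$$1-Q=\frac{4\chi}{(1+\chi)^2}\le4\prod_j\tanh^2\frac{r-r_j}4\le\Lambda^Ce^{-(\Lambda-|r|)_+}.$$

The difference of the information functions vanishes at $p=0$ and $p=1$. Its value at $p_0$ is consequently
$$\int_0^1\min(p,p_0)\,(1-\max(p,p_0))\,(J_W-J_{W'})(p)\,dp.$$
The kernel is at most $p(1-p)$, and $p(1-p)J_W\le1$ by (7). Since $dp\le e^{-|r|}dr$,
$$d(W,W')\le\int_{\mathbb R}(1-Q)e^{-|r|}dr\le(2\Lambda+2)\Lambda^Ce^{-\Lambda}.$$

*Step 3: lower bound.* Now let $k=m+1$ and $\mu_W=\frac2k\sum_j\delta_{1-p_j}$. By the symmetry of the nodes, this is the measure of a mixture of BSCs. Let $W'$ be any channel with at most $m$ outputs. Put $d=d(W,W')$ and $\Delta(r)=\mathcal I(P,W)-\mathcal I(P,W')$.

For $|\operatorname{Im}r|\le\pi/2$, the numbers $p$, $1-p$, and $u_p(t)$ are nonzero, have modulus at most one, and have nonnegative real part. By (1), $\Delta$ is analytic in this strip and bounded there by an absolute constant $B\ge e$.

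If $d>0$, the three-lines theorem gives $|\Delta|\le ed$ for $|\operatorname{Im}r|\le1/\log(B/d)$. By Cauchy's estimates, the first three derivatives of $\Delta$ on the real line are at most $C\delta$ in modulus, where $\delta=d\log^3(B/d)$. If $d=0$, this holds with $\delta=0$.

Put $N_W(r)=(2p-1)H_W(p)$. From (7) and $dp/dr=p(1-p)$,
$$N_W-N_{W'}=2\sinh r\,\big(\Delta''+\tanh(r/2)\,\Delta'\big).$$
This difference and its derivative are thus bounded by $C\delta e^{|r|}$.

Consider the functions $\psi_r(t)=2\sqrt{p(1-p)t(1-t)}/u_p(t)$. The identity
$$\frac{p-p'}{u_pu_{p'}}=\frac{2p-1}{u_p}-\frac{2p'-1}{u_{p'}}$$
shows that
$$G_W(r,r'):=\int\psi_r\psi_{r'}\,d\mu_W=\frac{2\,(N_W(r)-N_W(r'))}{\sinh((r-r')/2)},$$
with the limiting value on the diagonal. The same formula holds for $W'$. It follows that
$$|G_W(r,r')-G_{W'}(r,r')|\le C\delta\,e^{(|r|+|r'|)/2}.\tag{9}$$
For $|r-r'|\le1$, this is the mean value theorem. Otherwise use $2\max(|r|,|r'|)\le|r|+|r'|+|r-r'|$.

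Regard $G_W$ and $G_{W'}$ as $k\times k$ matrices on the nodes. Since $\psi_{r_j}(1-p_l)=\operatorname{sech}((r_j-r_l)/2)=:S_{jl}$, we have $G_W=\frac2kS^2$. The matrix $S$ has the Cauchy form $2\sqrt{z_jz_l}/(z_j+z_l)$ with $z_j=e^{r_j}$. The inversion formula for Cauchy matrices [19] gives
$$(S^{-1})_{jl}=D_jD_lS_{jl},\qquad D_j=\prod_{i\ne j}\coth\frac{r_j-r_i}2.$$
By (8), $|D_j|\le\Lambda^Ce^{(\Lambda-|r_j|)/4}$. Together with $S_{jl}\le2e^{-|r_j-r_l|/2}$, this yields
$$|(S^{-1})_{jl}|\le\Lambda^Ce^{(\Lambda-|r_l|)/2}.$$
Combining this with (9), and recalling that $k=O(\Lambda^2)$, we obtain
$$\|S^{-1}(G_W-G_{W'})S^{-1}\|\le\Lambda^Ce^\Lambda\delta.$$
But $S^{-1}G_WS^{-1}$ is $2/k$ times the identity, while $G_{W'}$ has rank at most $m<k$. The norm is therefore at least $2/k$. Hence $\delta\ge\Lambda^{-C}e^{-\Lambda}$, and so $d\ge\Lambda^{-C}e^{-\Lambda}$ after enlarging $C$.

In Steps 2 and 3 alike, $\Lambda=\pi\sqrt{2m}+o(1)$, which completes the proof. ∎

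## IV. Discussion and Examples

### A. Consequences for Two-Way Channels

Let $q_j=|\mathcal X_j|\ge2$. The first result shrinks a TWC without losing the hypotheses of Proposition 1.

**Theorem 4.** *For every TWC $T$ and $0<\varepsilon<1/2$, there is a TWC $T'$ on the same inputs, with*
$$|\mathcal Y_2'|\le CL^{2q_1-2},\qquad|\mathcal Y_1'|\le CL^{2q_2-2},$$
*that has the following properties.*

*(i) Under every joint input distribution, $I(X_1;Y_2|X_2)$ and $I(X_2;Y_1|X_1)$ change by at most $\varepsilon$. In particular, $\mathcal C_I$ and $\mathcal C_O$ each move by at most $\varepsilon$.*

*(ii) A family that is invariant, or has a common maximizer, retains that property. In particular, if $T$ satisfies Proposition 1, then so does $T'$, and their capacity regions are within $\varepsilon$.*

*Neither order can be reduced while maintaining the first statement of (i), even when both families of $T$ are invariant.*

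*Proof.* In each family, group together the members with equal information functions. Replace all members of a group by one channel from Theorem 1(a), using the common maximizer as $P^*$ if there is one. Pad with zero columns, and let the two outputs be conditionally independent given the inputs. This gives (ii). Property (i) follows from
$$I(X_1;Y_2|X_2)=\sum_{x_2}P_{X_2}(x_2)\,\mathcal I(P_{X_1|X_2=x_2},W_{x_2})$$
and its backward counterpart.

For the converse, let every $W_{x_2}$ equal the channel $W$ from the proof of Theorem 2. Taking $X_2$ constant in (i) forces $d(W,W'_{x_2})\le\varepsilon$, so $|\mathcal Y_2'|\ge cL^{2q_1-2}$ for small $\varepsilon$. The backward direction is identical. ∎

One might hope to use fewer outputs when only the capacity region has to be reproduced. For binary inputs, the order cannot be improved.

**Theorem 5.** *There is $c>0$ with the following property. For every sufficiently small $\varepsilon$, some binary-input TWC satisfying Proposition 1 has a capacity region at distance more than $\varepsilon$ from both $\mathcal C_I(T')$ and $\mathcal C_O(T')$, for every binary-input TWC $T'$ with at most $cL^2$ outputs at each user.*

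*Proof.* For a mixture $V$ of BSCs, define $T_V$ as follows. The inputs are bits, $Y_2=X_1X_2$, and $Y_1$ is the output of $V$ with input $X_2$. The uniform distribution is a common maximizer of the forward family, and the backward family is invariant. Thus
$$\mathcal C(T_V)=\bigcup_{p\in[0,1]}\{0\le R_1\le p\log2,\ \ 0\le R_2\le\mathcal I(p,V)\}.$$
The function $\mathcal I(\cdot,V)$ is concave, symmetric about $1/2$, and bounded above by $h$. It is therefore nonincreasing on $[1/2,1]$, and it changes by at most $h(\tau)$ over an interval of length $\tau$. Consequently,
$$\operatorname{dist}(\mathcal C(T_V),\mathcal C(T_{V'}))\le3\varepsilon\quad\Longrightarrow\quad d(V,V')\le3\varepsilon+h(6\varepsilon).\tag{10}$$

Put $\delta=\varepsilon^{1/3}$ and $k=\lfloor L^2/400\rfloor$. By Theorem 3, some mixture $V^*$ of BSCs is at distance more than $2\delta$ from every channel with at most $2k$ outputs.

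We claim that there are $k$ BSCs whose information functions $f_1,\dots,f_k$ satisfy
$$\operatorname{dist}_\infty\big(f_j,\operatorname{span}(f_1,\dots,f_{j-1})\big)>\delta\qquad(1\le j\le k).$$
If greedy selection stopped earlier, every BSC would have an approximant within $\delta$ in one space of dimension less than $k$. Apply Carathéodory's theorem to the approximants of the components of $V^*$. It gives a mixture of at most $k$ BSCs within $2\delta$ of $V^*$, which is a contradiction.

Now form the mixtures that use the $j$-th BSC with a probability in $\delta\mathbb Z\cap[0,1/k]$, and a useless BSC with the remaining probability. There are at least $(k\delta)^{-k}\ge e^{cL^3}$ of them. By considering the last index at which two probability vectors differ, we see that any two are at distance more than $\delta^2=\varepsilon^{2/3}$. By (10), their capacity regions are more than $3\varepsilon$ apart for small $\varepsilon$.

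The Shannon bounds of a binary-input TWC with at most $m\le L^2$ outputs per user are determined by $8m$ transition probabilities. Partition $[0,1]^{8m}$ into $e^{O(mL)}$ cubes of side at most $\varepsilon^2$. Within a cube, each information function varies by at most $4mL\varepsilon^2\le\varepsilon$, by (1). The same is then true of each Shannon bound. So each cube approximates at most one of our regions through $\mathcal C_I$ and at most one through $\mathcal C_O$. Approximating all of them requires $m\ge cL^2$. ∎

### B. Comparison with Other Results

**Remark 1.** Lemma 1 with $d=0$ clarifies the relation between Theorems 3 and 4 of [2]. Let $M$ be the average of the identity matrix and the $q\times q$ matrix with all entries $1/q$. Then
$$\mathcal I(P,MW)=\mathcal I(PM,W)-\sum_xP_x\,\mathcal I(M(\cdot|x),W).$$
Thus $d(W,W')=0$ implies $d(MW,MW')=0$, and hence $\sigma_{MW}=\sigma_{MW'}$. All nonzero columns of $MW$ and $MW'$ are strictly positive, and $M$ is invertible. Therefore $W$ and $W'$ are column permutations of each other once zero columns are deleted and proportional columns are added. We claim no novelty for this qualitative uniqueness. It shows that the savings above are available only when $\varepsilon>0$.

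**Remark 2.** Suppose that $W$ is less noisy than $W'$. The loss $g=\mathcal I(\cdot,W)-\mathcal I(\cdot,W')$ is then concave and nonnegative. For every $P$, the uniform distribution is a mixture that gives weight $1/q$ to $P$. Hence the loss at the uniform input lies between $d(W,W')/q$ and $d(W,W')$.

The laws for $E_q^\downarrow$ therefore also hold for the loss at this single input. This allows a direct comparison with the degrading problem of [6], [7]: relaxing "degraded" to "less noisy" changes the worst-case loss from $\Theta(m^{-2/(q-1)})$ to $\exp(-\Theta(m^{1/(2q-2)}))$.

### C. Example

Let $V$ be the binary erasure channel with erasure probability $1/2$, and measure rates in bits. The capacity region of $T_V$ is generated by the pairs $(p,h(p)/2)$. We seek a backward channel with two outputs.

At the uniform input, the best two-output degradation merges the erasure with one of the other letters. It retains $h(1/4)-1/2\approx0.311$ bit of the original $0.5$ bit.

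Now apply the quadrature of Step 2 with the single node $p_1=1/2$. It matches the first three moments of $\mu_V=\frac12\delta_0+\delta_{1/2}+\frac12\delta_1$, and it produces the BSC $V'$ with crossover probability $(1-1/\sqrt2)/2$. This channel retains about $0.399$ bit. The loss is concave and symmetric, so it is at most about $0.101$ bit at every input, and $\mathcal C(T_{V'})\subseteq\mathcal C(T_V)$.

The less noisy relation between these two channels is known [20]. Step 2 extends it to an arbitrary binary-input channel and any number of outputs.

## V. Conclusions

For a fixed number $q$ of inputs, reproducing an information function within $\varepsilon$ takes $\Theta(\log^{2q-2}(1/\varepsilon))$ outputs in the worst case. For $q=2$, the leading constant is $1/(2\pi^2)$. The optimal order is compatible with the common-maximizer and invariance conditions of [2], and for binary inputs it is needed even to reproduce the capacity region within that class. For TWCs whose Shannon bounds differ, our reduction controls the two bounds only. We have not determined the leading constant for $q\ge3$, or whether, with larger input alphabets, the region alone can be reproduced with fewer outputs than the information functions.
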